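\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\dist{{\rm dist}}
\def\ex{{\rm ex}}
\def\vmax{v^{\max}}
\def\bx{{\bf x}}

\title{Dynamic Coalitional TU Games: Distributed Bargaining Can Take Exponential Time to Settle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the protocol of Bauso and Nedi\'c, in which the $n$ players of a transferable utility (TU) game repeatedly average their neighbors' proposals with doubly stochastic weights and project the result on their bounding sets. We ask when the proposals become, and remain, approximately stable. We assume that the robust game has a nonempty core, that the players start within unit distance of a point in it, and that in each window of $Q$ rounds the network is jointly connected and the robust game is realized. The first part of the paper shows that, if the weights and the values have period $Q$, the settling time is polynomial in $n$, $Q$, the inverse accuracy and the inverse of the smallest positive weight $\alpha$. The second part shows that without periodicity it can be exponential, even at constant accuracy and with $Q$ and $1/\alpha$ polynomial in $n$. For every large power of two $n$, we construct a superadditive game in which agreement and all core inequalities hold up to $2^{-\Omega(n)}$ for $2^{\Omega(n)}$ rounds, and yet later half of the players offer less than $1.9$ to a coalition of value $2$. A suitable variation of the neighbor-graph alone, of the weights alone, or of the values alone produces this relapse. The exponent is optimal up to a factor $O(\log n)$.
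\end{abstract}

\section{Introduction}\label{sec:intro}
The core of a coalitional game with transferable utility (TU) consists of the allocations that no coalition can improve upon. Bauso and Nedi\'c~\cite{BN} proposed a decentralized way of finding one. Each player averages the proposals of its neighbors and projects the average on its {\it bounding set}, which encodes the claims of the coalitions it belongs to. Both the neighbor-graph and the coalitions' values may change in time. Under mild assumptions, all proposals converge to a common point in the core of the {\it robust game}, in which each coalition has its largest value.

The reward is paid only when bargaining ends, so one would like to strengthen this theorem by a deadline. A modest requirement is that, after the deadline, the proposals differ by at most $\epsilon$ and no coalition is short of its value by more than $\epsilon$, as in the $\epsilon$-core of Shapley and Shubik~\cite{SS}. We call the earliest such deadline the {\it settling time}. It is natural to expect a bound that is polynomial in $1/\epsilon$, the number $n$ of players, the connectivity window $Q$ and the inverse of the smallest positive weight $\alpha$. Without projections, such a bound holds however the graphs are switched~\cite{NOOT}. With projections, Theorem~\ref{thm:upper} below shows that only polynomially many rounds can be unsettled, and that the settling time is polynomial for every game when the dynamics have period $Q$.

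The main contribution of this paper is an example showing that no such bound holds in general. In Theorem~\ref{thm:lower}, for every large power of two $n$, the settling time at accuracy $1/10$ exceeds $2^{n/150}$ in each of three settings:
\begin{itemize}
\item a fixed game and bilateral meetings with weights $1/2$, with $Q=n^{11}$;
\item a fixed game and the complete graph, with varying weights that are all at least $n^{-27}$;
\item the complete graph with constant weights $1/n$, and varying values that equal the robust values at least once in every $n^{11}$ rounds.
\end{itemize}
In all three, the players first spend exponentially many rounds in a nearly exact and nearly stable agreement, which later breaks down. Together with Theorem~\ref{thm:upper}, this places the worst settling time between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. The schedules are deterministic and fixed in advance. We make no claim about independent random ones.

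The work in this paper is related to the study of projected consensus. Convergence and geometric rates under regularity conditions on the sets are established in~\cite{NOP,NL}, and the bargaining protocol is extended to paracontractions in~\cite{RG}. The geometric rates concern the distance to the intersection and depend on its conditioning. By Theorem~\ref{thm:upper}, poor conditioning alone cannot make the settling time exponential. Exponentially slow consensus on switching graphs is known for weights that are not doubly stochastic~\cite{OT}, and exponentially slow bargaining is known for a different dynamics, on exchange networks with unequal bargaining powers~\cite{BBCKM}. For sequential projections, the residual of the last iterate decays polynomially under random orders~\cite{ASSK} and, for subspaces, under cyclic orders, while it need not decay under unrestricted orders~\cite{Evron}. We know of no earlier superpolynomial lower bound on the settling time of the protocol in~\cite{BN} with $Q$ and $1/\alpha$ polynomial.

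Two ingredients of the example are borrowed. Turning a vector through a sequence of orthogonal directions by many small projections, with little loss of length, is the device of Hundal~\cite{Hundal} and of Kopeck\'a and M\"uller~\cite{KM}; slow rotations are also used in~\cite{Evron}. Obtaining large ratios from small coefficients through Hadamard matrices goes back to H{\aa}stad~\cite{Hastad} and Alon and V\~u~\cite{AV}. Here the turns must become exponentially {\it faster}, although every constraint is enforced in every window. They must also be driven by the schedule alone, and fit in the bounding sets of a game whose size is logarithmic in the running time.

Section~\ref{sec:model} describes the model and Section~\ref{sec:upper} gives the upper bounds, which use standard tools. We construct the game in Section~\ref{sec:game}, prove the lower bound in Section~\ref{sec:lower}, and conclude in Section~\ref{sec:concl}.

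\noindent{\bf Notation}. Vectors are columns, $x'$ is the transpose of $x$, $\|x\|$ is the Euclidean norm and $\|x\|_1$ is the $\ell_1$-norm. For a closed convex set $X$, the projection of $x$ on $X$ is $P_X[x]$ and the distance is $\dist(x,X)$. The incidence vector of a coalition $S$ is $e_S$. We write $\bx=(x^1,\ldots,x^n)$ for a list of proposals, with $\|\bx\|^2=\sum_i\|x^i\|^2$. Logarithms denoted by $\log$ are in base~2.

\section{Bargaining Process and Settling Time}\label{sec:model}
In this section, we recall the protocol, define the settling time and derive some basic relations.

\subsection{Problem Formulation}
Let $N=\{1,\ldots,n\}$. A game $v$ assigns a value $v_S$ to each nonempty $S\subseteq N$. The bounding set of player $i$ is
\[X_i(v)=\{x\in\mathbb{R}^n\mid e_N'x=v_N,\ e_S'x\ge v_S\hbox{ for all $S$ with }i\in S\},\]
and the core is $C(v)=\cap_iX_i(v)$. Given games $v(t)$ and weight matrices $A(t)=[a_{ij}(t)]$, we write $X_i(t)=X_i(v(t))$. The protocol of~\cite{BN} is
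\begin{equation}\label{eq:protocol}
x^i(t+1)=P_{X_i(t)}\Big[\sum_{j=1}^na_{ij}(t)x^j(t)\Big]\qquad\hbox{for }i\in N,\ t\ge0.
\end{equation}

\begin{assumption}\label{as:game}
There is a game $\vmax$ with $v_N(t)=\vmax_N$ and $v_S(t)\le\vmax_S$ for all $S$ and $t$. Its core contains a point within distance $1$ of every $x^i(0)$.
\end{assumption}

\begin{assumption}\label{as:weights}
The matrices $A(t)$ are doubly stochastic, their diagonal entries are positive, and all their positive entries are at least $\alpha>0$.
\end{assumption}

\begin{assumption}\label{as:window}
In each window $\{pQ,\ldots,(p+1)Q-1\}$, $p\ge0$, the links $(i,j)$ that receive a positive weight at some time form a strongly connected graph, and $v(t)=\vmax$ at least once.
\end{assumption}

These are the hypotheses of Theorem~1 in~\cite{BN}, with a choice of scale and a bound on the gaps between realizations of $\vmax$. Without such a bound there could be no deadline.

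Let $\ex(x)=\max\{0,\max_S(\vmax_S-e_S'x)\}$ be the largest excess at $x$. Round $t$ is {\it $\epsilon$-settled} if
\[\|x^i(t)-x^j(t)\|\le\epsilon\quad\hbox{and}\quad\ex(x^i(t))\le\epsilon\qquad\hbox{for all }i,j\in N.\]
The {\it settling time} $T(\epsilon)$ is the least $T$ such that every round $t\ge T$ is $\epsilon$-settled.

\subsection{Preliminary Results}
Let $X$ be a nonempty closed convex set, let $y,z$ be any vectors, and let $e=P_X[y]-y$. We have $\|P_X[y]-z\|^2=\|y-z\|^2-\|e\|^2+2e'(P_X[y]-z)$ and $e'(P_X[y]-P_X[z])\le0$. Hence,
\begin{equation}\label{eq:proj}
\|P_X[y]-z\|^2\le\|y-z\|^2-\|e\|^2+2\|e\|\,\dist(z,X).
\end{equation}
The last two terms sum to at most $\dist^2(z,X)$. Thus, for any vectors $z^1,\ldots,z^n$ and $\hat z^i=\sum_ja_{ij}(t)z^j$, convexity gives
\begin{equation}\label{eq:mix}
\|x^i(t+1)-\hat z^i\|^2\le\sum_{j=1}^na_{ij}(t)\|x^j(t)-z^j\|^2+\dist^2(\hat z^i,X_i(t)).
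\end{equation}

Let $D_p$ be the diameter of the set $\{x^i(t)\mid i\in N,\ pQ\le t\le(p+1)Q\}$, and let $V_z(t)=\sum_i\|x^i(t)-z\|^2$.

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{as:game}--\ref{as:window} hold. Then $\ex(x^i(t))\le\sqrt nD_p$ for $pQ\le t\le(p+1)Q$, and
\[V_z(pQ)-V_z((p+1)Q)\ge\frac{\alpha}{4nQ}D_p^2\qquad\hbox{for all }z\in C(\vmax).\]
In particular, $\sum_pD_p^2\le4n^2Q/\alpha$.
\end{lemma}

\begin{proof}
Pick a time $t_0$ in the window with $v(t_0)=\vmax$. For any coalition $S$ and $j\in S$, we have $e_S'x^j(t_0+1)\ge\vmax_S$, which gives the bound on the excess.

Let $y^i=\sum_ja_{ij}(t)x^j(t)$, so that $\|y^i-z\|^2=\sum_ja_{ij}(t)(\|x^j(t)-z\|^2-\|x^j(t)-y^i\|^2)$. Since $z\in X_i(t)$ and $A(t)$ is doubly stochastic, relation~\eqref{eq:proj} yields
\begin{align*}
V_z(t)-V_z(t+1)&\ge\sum_{i,j}a_{ij}(t)\left(\|x^j(t)-y^i\|^2+\|x^i(t+1)-y^i\|^2\right)\\
&\ge\frac12\sum_{i,j}a_{ij}(t)\|x^i(t+1)-x^j(t)\|^2.
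\end{align*}
On the vertex set $N\times\{pQ,\ldots,(p+1)Q\}$, join $(j,t)$ to $(i,t+1)$ when $a_{ij}(t)>0$. This undirected graph is connected, so any two vertices are joined by a simple path with at most $2nQ$ edges. We sum over the window and apply the Cauchy--Schwarz inequality along such a path. The last claim follows because $V_z(0)\le n$ for some $z\in C(\vmax)$.
\end{proof}

\section{Upper Bounds on Settling Time}\label{sec:upper}
The bounds of this section are the benchmarks for our example. We first record an explicit form of the Hoffman bound~\cite{Hoffman} for the core.

\begin{lemma}\label{lem:hoffman}
If $C(\vmax)\ne\emptyset$ and $e_N'x=\vmax_N$, then $\dist(x,C(\vmax))\le n^n\ex(x)$.
\end{lemma}

\begin{proof}
Let $z$ be the projection of $x$ on the core. By the optimality conditions and Carath\'eodory's theorem, $z-x=F'\lambda$, where the rows of $F$ are linearly independent vectors $e_S'$ with $e_S'z=\vmax_S$, and $\lambda_S\ge0$ for $S\ne N$. Hence, $\|z-x\|^2=\lambda'F(z-x)\le\|\lambda\|_1\ex(x)$. The matrix $FF'$ has determinant at least 1 and eigenvalues at most $n^2$, so its least eigenvalue is at least $n^{-2(n-1)}$. Therefore, $\|\lambda\|_1\le n^n\|z-x\|$.
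\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:game}--\ref{as:window} hold, let $0<\epsilon\le1$, and set $\Gamma=4n^3Q/(\alpha\epsilon^2)$.
\begin{itemize}
\item[(a)] At most $Q\Gamma$ rounds fail to be $\epsilon$-settled.
\item[(b)] If $A(t)$ and $v(t)$ have period $Q$, then $T(\epsilon)\le256\,n^8Q^4/(\alpha^3\epsilon^4)$.
\item[(c)] In all cases, $T(\epsilon)\le17\,n^{2n+3}Q^2\alpha^{-1}\ln\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Call window $p$ bad if it contains a round that is not $\epsilon$-settled. By Lemma~\ref{lem:window}, a bad window has $\sqrt nD_p>\epsilon$, that is,
\begin{equation}\label{eq:bad}
\frac{\alpha}{4nQ}D_p^2>\frac n\Gamma.
\end{equation}
The left-hand sides sum to at most $n$, which proves (a).

In (b), every window applies the same non-expansive map. Thus, $\rho_p=\|\bx((p+1)Q)-\bx(pQ)\|$ is non-increasing. Since $\rho_p^2\le nD_p^2$, we obtain $(p+1)\rho_p^2\le4n^3Q/\alpha$. For the core point $z$ of Assumption~\ref{as:game}, the decrease of $V_z$ over window $p$ is at most $2\sqrt n\rho_p$. So a bad window has $\rho_p^2>n/(4\Gamma^2)$, and hence $p+1<16n^2Q\Gamma^2/\alpha$. Multiplying by $Q$ gives (b).

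For (c), let $U_p=\min_{z\in C(\vmax)}V_z(pQ)$. Applying Lemma~\ref{lem:hoffman} to $x^1((p+1)Q)$ gives $U_p\le n(1+n^{n+1/2})^2D_p^2\le4n^{2n+2}D_p^2$. By Lemma~\ref{lem:window},
\[U_p-U_{p+1}\ge\frac{\alpha}{4nQ}D_p^2\ge\frac{\alpha}{16n^{2n+3}Q}\,U_p.\]
We have $U_0\le n$, while $U_p>n/\Gamma$ in a bad window by~\eqref{eq:bad}. Thus, such a window has $p<16n^{2n+3}Q\alpha^{-1}\ln\Gamma$.
\end{proof}

\section{Construction of the Game}\label{sec:game}
The game has orthogonal directions $g_1,\ldots,g_{K+1}$ of increasing sensitivity. A deviation from the core along $g_1$ causes only an exponentially small excess, while a deviation along $g_{K+1}$ causes an excess comparable to its size. Suitable pairs of players can turn a deviation from $g_k$ to $g_{k+1}$ by bargaining. We first show how to place linear inequalities in a bounding set, and then choose the inequalities.

\subsection{Games from Linear Inequalities}\label{sec:embed}
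Consider a vector $u$ of real variables $u_a$. The players are a {\it chair} $o$, a set of {\it delegates}, and four {\it representatives} for each variable $a$, divided into two pairs $R_a^+$ and $R_a^-$. Each delegate $d$ has a list $\mathcal L_d$ of linear forms $\ell(u)=\sum_a\ell_au_a$ with $\ell_a\in\{0,\pm1,\pm2\}$, which stand for the inequalities $\ell(u)\ge0$. At least two delegates are {\it idle}, meaning that their lists are empty. One variable $a^*$ is distinguished. We define two kinds of coalitions.
\begin{itemize}
\item The {\it cap coalitions} are $N\setminus\{j\}$, where $j$ is the chair or a delegate, and $N\setminus\{i,j\}$, where $i\in R_a^+$ and $j\in R_a^-$ for some $a$.
\item The {\it demand coalitions} are $S^*$ and the sets $S(d,\ell)$, $\ell\in\mathcal L_d$. Here $S^*$ consists of $o$ and one fixed member of $R_{a^*}^-$. The set $S(d,\ell)$ consists of $o$, $d$ and, for each $a$, a fixed choice of $|\ell_a|$ members of $R_a^+$ or $R_a^-$, according to the sign of $\ell_a$.
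\end{itemize}
Let $v_S=|S|$ for these coalitions and for $N$, and let $v_S=|S|-1$ otherwise. Any two coalitions with $v_S=|S|$ intersect, since they have at least two members and all but $N\setminus\{o\}$ contain $o$. Hence, $v_S+v_{\hat S}\le|S|+|\hat S|-1\le v_{S\cup\hat S}$ for disjoint $S$ and $\hat S$, so $v$ is superadditive. Its core contains $e_N$.

In all proofs we translate allocations by $-e_N$, with which the protocol commutes. The values then become $0$ and $-1$. A {\it relaxation} of $v$ is obtained by lowering the values of some demand coalitions, possibly none, from $0$ to $-1$.

Let $Eu$ be the allocation that gives $\pm u_a/2$ to each member of $R_a^\pm$, and zero to the chair and the delegates. The matrix $E$ has orthonormal columns. The sum $e_S'Eu$ is zero for $N$ and for cap coalitions. It equals $\ell(u)/2$ for $S(d,\ell)$, and $-u_{a^*}/2$ for $S^*$.

\begin{lemma}\label{lem:embed}
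Let $X_i$, $i\in N$, be the bounding sets of a relaxation of $v$, and let $\rho\ge0$.
\begin{itemize}
\item[(a)] Suppose that $\|u\|_1\le1$ and that $e_S'Eu\ge-\rho/2$ for every demand coalition $S\ni i$ that has not been lowered. Then $\dist(Eu,X_i)\le\rho$.
\item[(b)] Let $d$ be a delegate none of whose coalitions has been lowered, and let $j\ne d$. If $x$ is within distance $\tau$ of both $X_d$ and $X_j$, then there is $\hat u$ with
\[\|E'x-\hat u\|\le5\tau,\qquad\ell(\hat u)\ge-4\tau\quad\hbox{for all }\ell\in\mathcal L_d.\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Every coalition receives at least $-\|u\|_1\ge-1$ at $Eu$. Transfer $\rho/2$ to $i$ from an idle delegate other than $i$. No coalition containing $i$ loses, and each demand coalition containing $i$ gains $\rho/2$. The resulting allocation lies in $X_i$.

(b) Let $\hat x=P_{X_d}[x]$. Because of the cap coalition $N\setminus\{d\}$, every point of $X_j$ has a nonpositive $d$th coordinate. Thus, $\hat x_d\le2\tau$. Define $\hat u_a=2\max_{i\in R_a^+}\hat x_i$. The cap coalitions containing $d$ give $\hat x_i\le[E\hat u]_i$ for all $i\ne d$. Both vectors sum to zero and $[E\hat u]_d=0$, so $\|\hat x-E\hat u\|_1=2\hat x_d\le4\tau$. It follows that $\|E'x-\hat u\|\le\|x-E\hat u\|\le5\tau$. Finally, $0\le e_{S(d,\ell)}'\hat x\le\hat x_d+\ell(\hat u)/2$.
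\end{proof}

\subsection{Variables and Delegates}
Let $n$ be a power of two, and let $K$ be the largest power of two with $100K\log K\le n$. From now on, $n$ is assumed to be sufficiently large. Then $n\le300K\log K$, so that
\begin{equation}\label{eq:KK}
K^K\ge2^{n/300}.
\end{equation}
We set
\[B=2\log K,\qquad M=2^B-1,\qquad\eta=M2^{-3B},\qquad\delta_k=\eta K^{k-K}\quad(1\le k\le K).\]
Thus, $M=K^2-1$ and $K^{-4}/2\le\eta\le K^{-4}$. There are three groups of variables. Each equation below stands for two opposite inequalities.

{\it Ladders.} For $1\le k\le K+1$, the variables $\xi_{k,0},\ldots,\xi_{k,3B}$ are subject to
\begin{equation}\label{eq:ladder}
2\xi_{k,j+1}-\xi_{k,j}=0\qquad(0\le j<3B).
\end{equation}
Let $g_k$ be the unit vector with $\xi_{k,j}=2^{-j}/\nu$ for all $j$ and with all other variables zero. Here $\nu^2=\sum_{j=0}^{3B}4^{-j}\in[1,4/3]$. The distinguished variable $a^*$ is $\xi_{K+1,0}$.

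{\it Partial sums.} For $1\le k\le K$, there are variables $w_{k,1},\ldots,w_{k,B-1}$. With the convention $w_{k,0}=w_{k,B}=0$, we define for $0\le b<B$ the forms
\[f_{k,b,1}=w_{k,b+1}-w_{k,b}-\xi_{k,3B-b},\qquad f_{k,b,0}=w_{k,b+1}-w_{k,b}+\xi_{k+1,3B-b}.\]
Let $m=\sum_bm_b2^b$ be the binary expansion of $m\in\{0,\ldots,M\}$. The variables $w_{k,b}$ cancel in $\sum_bf_{k,b,m_b}$, and when~\eqref{eq:ladder} holds we obtain
\begin{equation}\label{eq:sum}
\sum_{b=0}^{B-1}f_{k,b,m_b}=-\eta\Big(\frac mM\xi_{k,0}-\Big(1-\frac mM\Big)\xi_{k+1,0}\Big)=-\frac\eta\nu\,\beta_{k,m}'u,
\end{equation}
where $\beta_{k,m}=\frac mMg_k-(1-\frac mM)g_{k+1}$. In this way, $B$ binary choices select one of $M+1$ lines in the plane of $g_k$ and $g_{k+1}$.

{\it Chains.} Let $H$ be the Sylvester--Hadamard matrix of order $K$. It has entries $\pm1$ and satisfies $H^2=KI$. For each of the $4B$ triples $s=(\pi,b,\omega)$, with $\pi,\omega\in\{0,1\}$ and $0\le b<B$, there are two vectors of variables $h_s,\tilde h_s\in\mathbb{R}^K$. They are subject to
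\begin{align}
&\tilde h_s=H\,(h_{s,2},\ldots,h_{s,K},0)',\qquad h_{s,k}\le[H\tilde h_s]_k\quad(k<K),\label{eq:chain}\\
&h_{s,k}\ge\pm f_{k,b,\omega}\qquad\hbox{for all }k\equiv\pi\pmod 2.\label{eq:input}
\end{align}
Relations~\eqref{eq:chain} express $h_{s,k}\le Kh_{s,k+1}$ using only coefficients $\pm1$. So a chain passes $|f_{k,b,\omega}|$ to its output $h_{s,K}$ with attenuation $K^{k-K}$, and one chain serves all $k$ of a given parity.

There is one delegate for each choice of a parity $\pi$, of the lower or the upper half of the positions $\{0,\ldots,B-1\}$, and of bits $\omega_b$ on that half. Its list consists of all the inequalities~\eqref{eq:ladder}, \eqref{eq:chain} and~\eqref{eq:input}, together with the {\it output inequalities}
\begin{equation}\label{eq:output}
-h_{(\pi,b,\omega_b),K}\ge0\qquad\hbox{for $b$ in its half}.
\end{equation}
This gives $4K$ delegates. There are $12BK+3B+1$ variables, so the representatives, these delegates and the chair number at most $50BK-2\le n-2$. The remaining players are idle delegates. This completes the definition of $v$.

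A {\it phase} is a pair $(k,m)$ with $1\le k\le K$ and $1\le m\le M$. Its {\it active chains} are the $B$ chains $(k\bmod2,b,m_b)$. Its {\it active delegates} are the two delegates of parity $k\bmod 2$ whose bits agree with those of $m$. The next lemma shows that these two can nearly agree only close to the hyperplane orthogonal to $E\beta_{k,m}$.

\begin{lemma}\label{lem:sense}
Consider a relaxation in which no coalition of the active delegates of phase $(k,m)$ is lowered. If $x$ is within distance $\tau$ of both their bounding sets, then
\[|\beta_{k,m}'E'x|\le50B\tau/\delta_k.\]
\end{lemma}

\begin{proof}
Let $u=E'x$ and fix an active chain $s$ with position $b$. Its output inequality belongs to one of the two delegates. Take $\hat u$ from Lemma~\ref{lem:embed}(b) for that delegate. At $\hat u$ we have $h_{s,K}\le4\tau$ and $h_{s,l}\le Kh_{s,l+1}+4(K+1)\tau$ for $l<K$. Hence, $h_{s,l}+8\tau\le K(h_{s,l+1}+8\tau)$, and~\eqref{eq:input} gives $|f_{k,b,m_b}(\hat u)|\le12K^{K-k}\tau$. Since $\|u-\hat u\|\le5\tau$,
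\[|f_{k,b,m_b}(u)|\le12K^{K-k}\tau+5\sqrt3\,\tau\le21K^{K-k}\tau.\]
Similarly, $u$ satisfies each equation~\eqref{eq:ladder} up to $4\tau+5\sqrt5\,\tau\le16\tau$. By induction on $j$, we have $|\xi_{l,j}-2^{-j}\xi_{l,0}|\le16\tau$ at $u$, for all $l$ and $j$. Summing over $b$ as in~\eqref{eq:sum} yields
\[\Big|\frac mM\xi_{k,0}-\Big(1-\frac mM\Big)\xi_{k+1,0}\Big|\le\frac{37BK^{K-k}\tau}{\eta}=\frac{37B\tau}{\delta_k}.\]
Also, $|g_l'u-\nu\xi_{l,0}|\le32\tau$. Therefore, $|\beta_{k,m}'u|\le37\nu B\tau/\delta_k+32\tau\le50B\tau/\delta_k$.
\end{proof}

\subsection{Reference Path}
We now define the path that the proposals will follow. Let $\phi_{1,0}=g_1/4$. Let $\phi_{k,m}$ be the projection of $\phi_{k,m-1}$ on the hyperplane orthogonal to $\beta_{k,m}$, and let $\phi_{k+1,0}=\phi_{k,M}$. By induction, $\phi_{k,m}$ is a positive multiple of $(M-m)g_k+mg_{k+1}$ and has norm at most $1/4$.

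We have $1/2\le\|\beta_{k,m}\|^2\le1$ and $\|\beta_{k,m}-\beta_{k,m-1}\|=\sqrt2/M$. Since $\beta_{k,m-1}'\phi_{k,m-1}=0$, it follows that $|\beta_{k,m}'\phi_{k,m-1}|\le\sqrt2\|\phi_{k,m-1}\|/M$. Thus,
\begin{equation}\label{eq:step}
\phi_{k,m}=\phi_{k,m-1}+\lambda_{k,m}\beta_{k,m}\qquad\hbox{with }|\lambda_{k,m}|\le1/M,
\end{equation}
and each projection multiplies the squared norm by at least $1-4/M^2$. After all $KM$ projections,
\begin{equation}\label{eq:final}
\phi_{K,M}=\sigma g_{K+1}\qquad\hbox{with }\sigma\ge\tfrac14\sqrt{1-4K/M}.
\end{equation}

\begin{lemma}\label{lem:path}
For each phase $(k,m)$ there is a vector $r_{k,m}$, vanishing on the ladders and satisfying $\|r_{k,m}\|\le2\eta\sqrt n$, such that every $u$ in the segment
\[Z_{k,m}=\{\phi_{k,m}+r_{k,m}+\mu\beta_{k,m}\ \mid\ |\mu|\le2/M\}\]
has $\|u\|_1\le1$ and satisfies~\eqref{eq:ladder}, \eqref{eq:chain} and~\eqref{eq:input}. Moreover, $h_{s,K}\le2\delta_k/M$ for the active chains, and $h_{s,K}\le K\delta_k$ for all chains.
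\end{lemma}

\begin{proof}
By~\eqref{eq:sum} and $\beta_{k,m}'\phi_{k,m}=0$, we can choose $w_{k,1},\ldots,w_{k,B-1}$ so that all the forms $f_{k,b,m_b}$ vanish at $\mu=0$. Then $|w_{k,b+1}-w_{k,b}|\le2^{b-3B}/4$. As $\sum_b2^{b-3B}=\eta$, we have $|w_{k,b}|\le\eta/4$. Set $w_{l,b}=0$ for $l\ne k$. On the whole segment,
\[|f_{k,b,m_b}|\le2\eta/M,\qquad|f_{l,b,\omega}|\le\eta\ \hbox{ if }|l-k|\le1,\qquad f_{l,b,\omega}=0\ \hbox{ if }|l-k|>1.\]
For an active chain, set $h_{s,l}=(2\eta/M)K^{k-l}$ for $l\ge k$. For any other chain, set $h_{s,l}=\eta\min\{1,K^{k+1-l}\}$ for $l\ge k-1$. Set the earlier entries to zero and define $\tilde h_s$ by~\eqref{eq:chain}.

Then $h_{s,l}\le Kh_{s,l+1}$, so~\eqref{eq:chain} holds. So does~\eqref{eq:input}, because an active chain has no input at $l=k\pm1$. The outputs are as stated. Since $\|h_s\|_1\le4\eta$, each of the at most $n/4$ entries of $r_{k,m}$ is at most $4\eta$ in absolute value. This gives the bound on $\|r_{k,m}\|$ and, using $\|g_l\|_1\le2$, also $\|u\|_1\le2\sqrt2(1/4+2/M)+\eta n\le1$.
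\end{proof}

For $k<K$, the coalition $S^*$ receives zero on $EZ_{k,m}$. Hence, Lemmas~\ref{lem:embed}(a) and~\ref{lem:path} show that, in any relaxation and for all $z\in EZ_{k,m}$,
\begin{equation}\label{eq:near}
\dist(z,X_i)\le K\delta_k\qquad\hbox{if $k<K$, or $i\notin S^*$, or $S^*$ is lowered}.
\end{equation}

\section{Exponential Lower Bound}\label{sec:lower}
In this section, we define two schedules and show that under each of them the proposals follow the reference path. In the {\it graph schedule}, $v(t)=v$ for all $t$. In the {\it value schedule}, $a_{ij}(t)=1/n$ for all $i$, $j$ and $t$. Both start from
\[x^i(0)=P_{X_i(v)}[z_0],\qquad z_0=E(\phi_{1,0}+r_{1,1})\in EZ_{1,1}.\]
A {\it meeting} of a set $I\subseteq N$ is a round with $a_{ij}(t)=1/|I|$ for $i,j\in I$, and $a_{ii}(t)=1$ for $i\notin I$. In the graph schedule each proposal always lies in its owner's bounding set, so players outside a meeting keep their proposals.

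\subsection{Working Rounds}
In the graph schedule, a {\it working round} of phase $(k,m)$ is a meeting of the two active delegates. In the value schedule it is a meeting of $N$, in the relaxation that lowers $S^*$ and the demand coalitions of all delegates other than the active ones. The following lemma is the key estimate. It allows a reference point to move along $E\beta_{k,m}$ at a cost of second order in $1/M$, whatever the current proposals are.

\begin{lemma}\label{lem:work}
Let $t$ be a working round of phase $(k,m)$ in which the set $I$ meets. Let $z$ and $\hat z=z+\zeta E\beta_{k,m}$ lie in $EZ_{k,m}$, with $|I|\,|\zeta|\le\delta_k^2/M$. Then
\[\sum_{i\in I}\|x^i(t+1)-\hat z\|^2\le\sum_{i\in I}\|x^i(t)-z\|^2+\frac{3000B^2\delta_k^2}{M^2}.\]
\end{lemma}

\begin{proof}
Write $\beta=E\beta_{k,m}$ and $\delta=\delta_k$. Let $y$ be the average of the proposals in $I$, and let $\tau^2=\sum_{i\in I}\|x^i(t+1)-y\|^2$. By Lemma~\ref{lem:sense}, $|\beta'y|\le50B\tau/\delta$. Also, $|\beta'z|$ and $|\beta'\hat z|$ are at most $2/M$. Hence,
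\begin{equation}\label{eq:shift}
|I|\left(\|y-\hat z\|^2-\|y-z\|^2\right)=|I|\,\zeta\,\beta'(z+\hat z-2y)\le\frac{4\delta^2}{M^2}+\frac{100B\delta}{M}\tau.
\end{equation}
By Lemma~\ref{lem:path}, the only constraints of the sets $X_i(t)$, $i\in I$, that $\hat z$ can violate come from the output inequalities~\eqref{eq:output} of the active delegates. The corresponding coalitions have $B+3$ members in total. By Lemma~\ref{lem:embed}(a),
\[\sum_{i\in I}\dist^2(\hat z,X_i(t))\le(B+3)(2\delta/M)^2\le(2B\delta/M)^2.\]
Summing~\eqref{eq:proj} over $I$ and using the Cauchy--Schwarz inequality, we obtain
\[\sum_{i\in I}\|x^i(t+1)-\hat z\|^2\le|I|\,\|y-\hat z\|^2-\tau^2+\frac{4B\delta}{M}\tau.\]
We combine this with~\eqref{eq:shift} and $|I|\,\|y-z\|^2\le\sum_{i\in I}\|x^i(t)-z\|^2$. The total increase is at most
\[\frac{4\delta^2}{M^2}+\frac{104B\delta}{M}\tau-\tau^2\le(4+52^2B^2)\frac{\delta^2}{M^2},\]
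which proves the claim.
\end{proof}

\subsection{Complete Schedules}
Working rounds alone do not satisfy Assumption~\ref{as:window}, so we insert {\it reviews}, in which a set $N_k$ of players pools its proposals.

In the graph schedule, $N_k=N$ for $k<K$. The set $N_K$ has $n/2$ players, contains all non-idle delegates and is disjoint from $S^*$. We identify $N_k$ with the vertices of a hypercube. A review consists of one bilateral meeting for each edge, taken one coordinate direction after another. The product of its weight matrices is uniform averaging over $N_k$.

In the value schedule, $N_k=N$ for all $k$, and a review is a single meeting of $N$. It uses the game $v$ if $k<K$, and the relaxation that lowers only $S^*$ if $k=K$.

In both schedules, we call a review of the kind used for $k<K$ {\it full}. Let
\[W=n^6,\qquad L_k=\left\lceil\frac{n}{W\delta_k^2}\right\rceil.\]
Since $W\delta_k^2\le n^6K^{-8}\le1$, we have
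\begin{equation}\label{eq:length}
n/\delta_k^2\le WL_k\le2n/\delta_k^2.
\end{equation}
The phases are run in lexicographic order. Phase $(k,m)$ consists of $L_k$ {\it cycles}, each made of $W$ working rounds followed by a review. Let $T^*$ be the time at which the last phase ends. From then on, full reviews are repeated forever.

\begin{lemma}\label{lem:track}
In both schedules, as $n\to\infty$,
\[\max_{i\in N_K}\|x^i(T^*)-E\phi_{K,M}\|\to0.\]
\end{lemma}

\begin{proof}
We attach a reference point to each player of $N_k$. At the start of phase $(k,m)$, all references equal $E(\phi_{k,m-1}+r_{k,m})$. In a working round, the references of the players in the meeting $I$ move by $\zeta E\beta_{k,m}$, where
\[\zeta=\frac{|N_k|\,\lambda_{k,m}}{|I|\,WL_k}.\]
In a review, the references are averaged with the same weights as the proposals. Thus, they coincide again after each cycle, having advanced by $\lambda_{k,m}E\beta_{k,m}/L_k$. They end the phase at $E(\phi_{k,m}+r_{k,m})$.

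By~\eqref{eq:step} and~\eqref{eq:length}, $|I|\,|\zeta|\le\delta_k^2/M$. The parameter $\mu$ of a reference has $|\mu|\le1/M$ at the start of a cycle, and it changes by at most $W|\zeta|\le1/M$ within the cycle. So all references stay in $EZ_{k,m}$.

Let $\Delta$ be the largest distance between a proposal and its reference, over $N_k$, at the start of a cycle. By Lemma~\ref{lem:work}, after the working rounds the mean squared distance over $N_k$ is at most
\[\Delta^2+\frac{3000WB^2\delta_k^2}{|N_k|M^2}.\]
In the review we apply~\eqref{eq:mix} and~\eqref{eq:near}, once for each direction of the hypercube in the graph schedule and once in the value schedule. Afterwards, the squared distance of {\it each} player of $N_k$ is at most the above mean plus $K^2\delta_k^2\log n$. By~\eqref{eq:length} and $|N_k|\ge n/2$, a whole phase increases $\Delta^2$ by at most
\[c_1=\frac{12000B^2}{M^2}+\frac{2nK^2\log n}{W}.\]
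Between phases the vector $r_{k,m}$ changes, which increases $\Delta$ by at most $c_2=4\eta\sqrt n$. Restricting the maximum from $N$ to $N_K$ does not increase $\Delta$.

Initially, $\Delta\le K\delta_1$ by~\eqref{eq:near}. For $a,c\ge0$ we have $\sqrt{(a+c)^2+c_1}\le\sqrt{a^2+c_1}+c$. By induction over the $KM$ phases, at time $T^*$,
\[\Delta\le\sqrt{K^2\delta_1^2+KMc_1}+KMc_2.\]
Since $n=\Theta(K\log K)$,
\[KMc_1\le\frac{12000B^2K}{K^2-1}+\frac{2K^5\log n}{n^5}\to0,\qquad KMc_2\le\frac{4\sqrt n}{K}\to0.\]
Also, $K\delta_1\to0$ and $\|r_{K,M}\|\to0$. The result follows.
\end{proof}

\subsection{Relapse after Exponential Time}
We can now prove the main result. It is stated in the original units, before the translation by $-e_N$.

\begin{theorem}\label{thm:lower}
For every sufficiently large power of two $n$, there are a superadditive game $v$ with $v_S\in\{|S|-1,|S|\}$ and $e_N\in C(v)$, a two-player coalition $S^*$ of value $2$, and initial proposals with the following property. In each of the settings
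\begin{itemize}
\item[(a)] $v(t)=v$ for all $t$, every round is a bilateral meeting, $\alpha=1/2$ and $Q=n^{11}$;
\item[(b)] $v(t)=v$ for all $t$, every $A(t)$ is symmetric with all entries at least $\alpha=n^{-27}$, and $Q=1$;
\item[(c)] $a_{ij}(t)=\alpha=1/n$ for all $i,j,t$, and $Q=n^{11}$,
\end{itemize}
there is a deterministic sequence $\{A(t),v(t)\}$ satisfying Assumptions~\ref{as:game}--\ref{as:window} with $\vmax=v$, for which protocol~\eqref{eq:protocol} behaves as follows.
\begin{itemize}
\item[(i)] Every round $t<2^{n/300}$ is $2^{-n/600}$-settled.
\item[(ii)] At some time $T^*\ge2^{n/150}$, at least $n/2$ players propose allocations that give $S^*$ less than $1.9$.
\end{itemize}
In particular, $T(1/10)>2^{n/150}$.
\end{theorem}

\begin{proof}
We use the graph schedule for (a) and the value schedule for (c), and we work in translated units. The origin lies in the core and $\|x^i(0)\|\le\|z_0\|\le1$, so Assumption~\ref{as:game} holds. Assumption~\ref{as:weights} is immediate. A review lasts at most $n\log n\le W$ rounds. By~\eqref{eq:length}, the phases with $k=K$ together last at most $4Mn/\eta^2\le16nK^{10}\le n^{11}/2$ rounds. All other gaps between full reviews are at most $W$. Hence, any $n^{11}$ consecutive rounds contain a complete full review, and Assumption~\ref{as:window} holds.

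Since $\delta_1\le K^{-K-3}$, relations~\eqref{eq:KK} and~\eqref{eq:length} give $T^*\ge n/\delta_1^2\ge K^{2K}\ge2^{n/150}$. By Lemma~\ref{lem:track} and~\eqref{eq:final}, uniformly over $i\in N_K$,
\begin{equation}\label{eq:relapse}
e_{S^*}'x^i(T^*)=-\frac{\sigma}{2\nu}+o(1)\le-\frac{\sqrt3}{16}+o(1).
\end{equation}
As $\sqrt3/16>0.108$, this proves (ii) in settings (a) and (c).

For (b), let $A(t)$ and $\bx(t)$ be the matrices and proposals of setting (a), and let $J$ be the matrix with all entries $1/n$. Let $\tilde\bx(t)$ be generated from the same initial proposals by
\[\tilde A(t)=(1-\gamma)A(t)+\gamma J,\qquad\gamma=n^{-26}.\]
These matrices meet the requirements of (b). We let matrices act on the player index. By non-expansiveness of the projections and by convexity,
\begin{align*}
\|\tilde\bx(t+1)-\bx(t+1)\|^2&\le(1-\gamma)\|\tilde\bx(t)-\bx(t)\|^2+\gamma\|J\tilde\bx(t)-A(t)\bx(t)\|^2\\
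&\le\|\tilde\bx(t)-\bx(t)\|^2+\gamma\|\bx(t)-J\bx(t)\|^2.
\end{align*}
The second step uses the orthogonal decomposition $J\tilde\bx-A\bx=J(\tilde\bx-\bx)-A(\bx-J\bx)$. By Lemma~\ref{lem:window}, applied to setting (a),
\[\sum_{t=0}^\infty\|\bx(t)-J\bx(t)\|^2\le nQ\sum_pD_p^2\le8n^3Q^2=8n^{25}.\]
Hence, $\|\tilde\bx(t)-\bx(t)\|^2\le8/n$ for all $t$, and~\eqref{eq:relapse} also holds in setting (b).

It remains to prove (i). In all three settings $X_i(v)\subseteq X_i(t)$, so~\eqref{eq:near} gives $\dist(z_0,X_i(t))\le K\delta_1\le K^{-K-2}$. Using~\eqref{eq:mix} with all references equal to $z_0$, we obtain
\[\|x^i(t)-z_0\|\le\sqrt{t+1}\,K^{-K-2}\le K^{-K/2-2}\qquad\hbox{for }t<K^K.\]
By Lemma~\ref{lem:path}, $\ex(z_0)\le K\delta_1$. Since $1+\sqrt n\le K^2$, these rounds are $K^{-K/2}$-settled, and (i) follows from~\eqref{eq:KK}.
\end{proof}

The lower bound also applies to the average-game protocol of~\cite{BN}, which coincides with~\eqref{eq:protocol} when the game is constant. Theorem~3 of~\cite{BN} requires a core point at which all proper coalitions have strict slack. To obtain one, decrease the values of all proper coalitions by $\rho>0$. As $\rho\downarrow0$, the bounding sets decrease to $X_i(v)$ and the projections on them converge. Since $T^*$ is finite, part (ii) persists in settings (a) and (b) for all sufficiently small $\rho$.

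\section{Conclusions}\label{sec:concl}
We have examined how far the convergence theorems for distributed bargaining can be turned into deadlines. Periodic dynamics admit a polynomial deadline for approximate stability in every game that satisfies our assumptions. Either dynamic feature of the model, changing communication or changing values, can make the deadline exponential in the number of players. For the parameters of Theorem~\ref{thm:lower}, the worst settling time at accuracy $1/10$ lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, although only polynomially many rounds are unsettled. We have not closed the logarithmic gap in the exponent or optimized the powers $11$ and $27$. Our example also does not cover the case in which $Q$ and $1/\alpha$ are both bounded independently of $n$.

\end{document}
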